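# Limits of load balancing without feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jinan, Badita, Bodas and Parag showed that timed replicas allow a dispatcher that never hears from its servers to compete with feedback based policies at low loads. They asked how far this can go, and what feedback is worth. We study these questions over all policies in which a server learns a service time only by completing the replica, for $N$ servers with Poisson arrivals at load $\lambda<1$.

For independent unit exponential replicas and $N\to\infty$, the least mean response time of a lossless feedback-free policy lies between $\bar\tau/2$ and $\bar\tau$ at every load. Here $\bar\tau$ is $e^{1-1/\lambda}$ times the mean response time of the D/M/1 queue, and it is asymptotically exact in light traffic. The resulting heavy traffic barrier of order $1/(1-\lambda)$ extends to identical replicas, and to continuous service distributions with bounded mean residual life and bounded completion rate.

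For independent exponential replicas with loss probability $\ell$ and $\delta$ messages per job, the optimum has order $1/(1-\lambda+\ell+\sqrt\delta)$, when this denominator is small and $N\ge 1/(1-\lambda)$. For identical replicas with any continuous distribution of unit mean, waiting can vanish without feedback as $N\to\infty$ if and only if $\lambda$ times the largest possible service time is at most one.

## 1. Introduction

A load balancer reduces delay by steering jobs away from congested servers, and it usually learns about congestion from the servers themselves. Join the shortest queue (JSQ) [2] and join the smallest workload (JSW) use the state of every server. Their power of $d$ variants use a sample [3, 4], and join the idle queue (JIQ) uses reports of idleness [5].

Sparser feedback is studied in [6, 7]. In particular, Mendelson and Kuang [7] track queue lengths to within $k$ using $O(1/k^2)$ messages per job. In the converse direction, Gamarnik, Tsitsiklis and Zubeldia [8] prove that waiting cannot vanish with logarithmic memory and a bounded number of messages per job. Their theorem concerns symmetric policies that do not replicate.

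The case with neither feedback nor replication is classical. Round robin and other periodic rules have optimality properties there [9, 11], because regular arrivals minimize waiting [10].

Replication offers a second way to avoid a congested server [12]. Optimality results for it [13, 14] use a controller that observes completions and cancels the remaining replicas. Speculative execution [15] also relies on communication, since a job that times out is relaunched elsewhere. Replication without cancellation needs no communication, but helps only below a threshold load [16].

Jinan, Badita, Bodas and Parag [1] attach a timer to each replica, so that a server can discard it on its own. Their policies $\pi(d,T_1,T_2)$ use no feedback. In their simulations with $d=4$, the lossless policy $\pi(d,\infty,0)$ beats JSQ($d$) and JSW($d$) up to a load of about $0.3$. Their paper raises three questions.

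1. Can a feedback-free policy compete with feedback based policies at higher loads?
2. What is the optimal mean response time?
3. What is the value of feedback?

The classical arguments do not settle these questions. Once servers may discard replicas, the work that a server accepts depends on its state, just as it does under feedback. With identical replicas, a server even learns about other servers from the jobs that they share. We know of no earlier bound on queueing delay that covers such policies.

### 1.1 Contributions

All our lower bounds hold for every $N$. They allow unlimited replication, memory and shared randomness, and arbitrary preemptive scheduling. They assume that service times are not known in advance.

1. For independent exponential replicas, Theorem 8 determines the many-server optimum among lossless feedback-free policies within a factor of two at every load. The factor tends to one in light traffic. There the optimum is asymptotic to $e^{1-1/\lambda}$, whereas the lossless policies of [1] cannot go below $\lambda$.
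2. In the same model with many servers, a feedback-free policy beats full JSW at every load up to $0.65$. No lossless feedback-free policy does so at loads of $0.78$ or more (Corollary 10).
3. Theorem 6 shows that lossless feedback-free policies have mean response time $\Omega(1/(1-\lambda))$, the order of random routing. It covers independent and identical replicas, for continuous distributions satisfying condition (2) below.
4. For independent exponential replicas, Theorem 11 gives the optimal tradeoff between spare capacity, loss and feedback up to absolute constants, when all three are small and $N\ge1/(1-\lambda)$. A budget of $\delta$ messages per job is worth as much as spare capacity $\sqrt\delta$.
5. For identical replicas with any continuous distribution, Theorem 12 gives the exact load threshold for vanishing waiting without feedback. Above the threshold, a small positive message rate is also insufficient.

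### 1.2 Organization

Section 2 defines the model. Section 3 proves the lower bound for general service times, and Section 4 treats exponential service times. Section 5 compares these limits with what feedback achieves, and Section 6 lists open problems. The longer proofs are in the appendices.

## 2. System Model and Preliminaries

There are $N$ unit speed servers, empty at time $0$. Jobs arrive at the instants $S_1<S_2<\cdots$ of a Poisson process of rate $\lambda N$, where $0<\lambda<1$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$.

### 2.1 Service

The replica of job $n$ at server $i$ needs service time $X_{n,i}$. This has a continuous distribution $G$ on $(0,\infty)$ with mean $1$. We write $\bar G=1-G$, and $X$ for a generic service time. The vectors $(X_{n,i})_i$ are i.i.d. across jobs. We consider both models of [1].

- *Independent replicas:* all the $X_{n,i}$ are independent.
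- *Identical replicas:* $X_{n,i}=X_n$ for every $i$.

A job is finished when one of its replicas is completed. Work done on different replicas does not add up.

### 2.2 Policies

Let $\omega$ consist of all arrival instants and a random seed. It is independent of the service times. We let every server know $\omega$ and hold a replica of every job. A server may post messages of arbitrary content on a *board*, which all servers see instantly. The servers can then compute any instruction that a dispatcher could give, so the dispatcher need not be modelled separately.

**Definition 1.** A board is a finite list of messages, each with a time, a sender and a content. A *policy* specifies the following for each server $i$, as measurable functions of $\omega$, a board, and the server's own service times $x\in(0,\infty]^{\mathbb N}$.

- The attained service $A_{n,i}(t)$ of each job. It is nondecreasing, vanishes on $[0,S_n]$, and is at most $x_n$. The sum $\sum_nA_{n,i}$ is 1-Lipschitz.
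- A proposed next message. Its time may be infinite, and is no earlier than the last time on the board.

We require two properties.

- **(P1)** Appending a message with time $t$ does not change the attained services on $[0,t]$.
- **(P2)** Suppose $x'$ differs from $x$ only at indices $n$ for which $A_{n,i}(t)<x_n\wedge x'_n$ under $x$. Then $x$ and $x'$ give the same attained services on $[0,t]$. They also give the same proposal, if either proposal is timed in $[0,t]$.

The actual board is built by repeatedly posting the earliest proposal, with ties broken by server index. Almost surely, only finitely many messages may be posted in a bounded interval. A policy is *feedback-free* if it never proposes a message at a finite time.

Property (P2) says that a server learns a service time only by completing the replica. The policies $\pi(d,T_1,T_2)$ are feedback-free.

For a feedback-free policy, let $a_{n,i}(t)$ be the attained service of job $n$ at server $i$ when $X_{n,i}$ is replaced by $\infty$. Let $\mathcal F_n$ be generated by $\omega$ and the service times of all jobs other than $n$. Then $a_{n,i}$ is $\mathcal F_n$-measurable. Applying (P2) while $a_{n,i}(t)<X_{n,i}$, and using continuity and monotonicity afterwards, gives
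$$A_{n,i}(t)=X_{n,i}\wedge a_{n,i}(t).\tag{1}$$

### 2.3 Performance metrics

The response time $R_n$ is the time from $S_n$ until job $n$ is finished. The job is *lost* if $R_n=\infty$.

**Definition 2.** The loss probability and the conditional mean response time are
$$P_L=\limsup_{t\to\infty}\frac{\mathbb E\,\#\{n:S_n\le t,\ R_n=\infty\}}{\lambda Nt},\qquad 
\tau=\limsup_{t\to\infty}\frac{\mathbb E\sum_{S_n\le t}R_n\mathbf 1_{\{R_n<\infty\}}}{\mathbb E\,\#\{n:S_n\le t,\ R_n<\infty\}}.$$
A policy is *lossless* if $P_L=0$. Its *message rate* is $\limsup_{t\to\infty}\mathbb E\,\mathrm{Msg}[0,t]/(\lambda Nt)$, where $\mathrm{Msg}$ counts the messages posted in an interval.

For $v\in(0,1)$, let $w(v)$ be the stationary mean waiting time of the first come first served (FCFS) queue with constant interarrival time $1/v$ and service distribution $G$. Set $w(0)=0$. The function $w$ is nondecreasing.

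## 3. Performance Analysis

In this section replicas may be independent or identical. We assume that the completion rate and the mean residual life are bounded:
$$h=\sup_{a>0}\frac{G(a)}{\mathbb E[X\wedge a]}<\infty,\qquad m=\sup_{a\ge0:\ \bar G(a)>0}\mathbb E[X-a\mid X>a]<\infty.\tag{2}$$
This holds for phase-type, shifted exponential and uniform distributions, and it implies that $G$ has an exponentially bounded tail. For the exponential distribution, $h=m=1$. Put
$$u=\big(\lambda-h(1-\lambda)\big)_+ .$$

Fix $N$ and a lossless feedback-free policy with $\tau<\infty$. The argument has two parts. First, spare capacity limits the number of jobs that can be completed twice. Second, a job that no other server completes still has a fresh service time at the remaining server, whatever the other servers have observed. Such jobs must therefore queue.

### 3.1 Jobs completed exactly once

Fix a horizon $t$. In Sections 3 and 4 and in Appendix A, sums and counts run over jobs with $S_n\le t$. Let $K_n$ be the number of servers that have completed job $n$ by time $t$. Define
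$$p_{n,i}=G(a_{n,i}(t)),\qquad q_n=\mathbb P(K_n=0\mid\mathcal F_n),\qquad r_n=\sum_{i\ne i_n}p_{n,i},$$
where $i_n$ is the first index that maximizes $p_{n,i}$. By (1), $p_{n,i}$ is the conditional probability that server $i$ completes job $n$ by time $t$.

**Lemma 3.** As $t\to\infty$,
$$\mathbb E\sum_n q_n=o(t),\qquad \mathbb E\sum_n r_n\le h(1-\lambda)Nt+o(t),\qquad \mathbb E\,\#\{n:K_n=1\}\ge uNt-o(t).$$

*Proof.* Let $M>0$. A job with $K_n=0$ is lost, or arrived after $t-M$, or has $M\le R_n<\infty$. Hence $\limsup t^{-1}\mathbb E\sum q_n\le\lambda N\tau/M$. Letting $M\to\infty$ gives the first claim.

For independent replicas $q_n=\prod_i(1-p_{n,i})$, and for identical replicas $q_n=1-p_{n,i_n}$. In both cases $1-p_{n,i_n}\le q_n^{1/N}$.

By (2), both $\mathbb E[X\wedge a]\ge1-m\bar G(a)$ and $\mathbb E[X\wedge a]\ge G(a)/h$. Use the first inequality at server $i_n$ and the second at all other servers. Then
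$$\sum_i\mathbb E[A_{n,i}(t)\mid\mathcal F_n]\ge1-mq_n^{1/N}+r_n/h .$$
The total work done by time $t$ is at most $Nt$. Hölder's inequality gives
$$\mathbb E\sum_n q_n^{1/N}\le\Big(\mathbb E\sum_n q_n\Big)^{1/N}(\lambda Nt)^{1-1/N}=o(t).$$
Summing over jobs proves the second claim. The third follows from $\mathbb P(K_n\ge2\mid\mathcal F_n)\le r_n$. ∎

### 3.2 Conditional mean response time

Fix $M>0$. Let $U_i$ be the set of jobs that arrive by time $t-M$ and that no server other than $i$ has completed by time $t$.

**Lemma 4.** For each $i$ there are random variables $Y_n\le X_{n,i}$, $n\in U_i$, with the following properties.

(a) Given $\mathcal F_n$ and the event $\{n\in U_i\}$, the variable $Y_n$ has distribution $G$.

(b) Given $\omega$ and $U_i$, the $Y_n$ are i.i.d. with distribution $G$.

*Proof.* For independent replicas, $U_i$ is determined by $\omega$ and the service times at the other servers. So $Y_n=X_{n,i}$ has both properties.

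For identical replicas, let $B_n=\max_{j\ne i}a_{n,j}(t)$, with $B_n=0$ if $N=1$. This is $\mathcal F_n$-measurable. A job arriving by $t-M$ belongs to $U_i$ exactly when $X_n>B_n$. On this event define
$$Y_n=G^{-1}\!\left(\frac{G(X_n)-G(B_n)}{1-G(B_n)}\right),$$
where $G^{-1}$ is the left-continuous quantile function. The argument of $G^{-1}$ is at most $G(X_n)$, so $Y_n\le X_n$. Given $\mathcal F_n$ and $X_n>B_n$, the argument is uniform on $(0,1)$. This proves (a).

By (P2), on $\{X_n>B_n\}$ all servers other than $i$ behave on $[0,t]$ as they would if $X_n=\infty$. Their behavior, together with the service times of the other jobs, determines $U_i$. For each $k\in U_i\setminus\{n\}$ it also determines $B_k=\max_{j\ne i}A_{k,j}(t)$, and hence $Y_k$.

So on $\{n\in U_i\}$, the set $U_i$ and the other $Y_k$ agree with $\mathcal F_n$-measurable variables. By (a), given $\omega$ and $U_i$, each $Y_n$ has distribution $G$ and is independent of the vector of all the others. This proves (b). ∎

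**Lemma 5.** Let $t\to\infty$ along a sequence on which $\mathbb E\,\#\{n:K_n=1\}/(Nt)\to v$. Along this sequence,
$$\liminf\frac1{Nt}\,\mathbb E\sum_{n:K_n=1}R_n\ \ge\ \frac vm\Big(w(v)+\frac{\mathbb EX^2}2\Big).$$

*Proof.* See Appendix A. ∎

**Theorem 6.** Assume (2), with independent or identical replicas. For every $N$, every lossless feedback-free policy satisfies
$$\tau\ \ge\ \frac u{\lambda m}\Big(w(u)+\frac{\mathbb EX^2}2\Big)\ \ge\ \frac{u\operatorname{Var}X}{2\lambda m(1+h)}\cdot\frac1{1-\lambda}.$$

*Proof.* We may assume that $\tau<\infty$ and $u>0$. By Lemma 3 there is a sequence as in Lemma 5 with $u\le v\le\lambda$. Lemma 5 and the monotonicity of $w$ give the first inequality.

The second inequality is a classical computation [17, 18]. Let $g=1/u$, and write the stationary Lindley recursion as $W'-I=W+X-g$, where $W'I=0$ and $0\le I\le g$. Taking means gives $\mathbb EI=g-1$, so $\mathbb EI^2\le g(g-1)$. Squaring and taking means gives
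$$2(g-1)w(u)=\operatorname{Var}X+(g-1)^2-\mathbb EI^2\ge\operatorname{Var}X-(g-1).$$
Hence $w(u)+\mathbb EX^2/2\ge\operatorname{Var}X/(2(1-u))$. Finally, $1-u=(1+h)(1-\lambda)$. ∎

*Remark 1.* Random routing has $\tau=1+\lambda\mathbb EX^2/(2(1-\lambda))$. Under (2), replicas, timers and scheduling therefore improve on it by at most a constant factor as $\lambda\to1$, unless jobs are lost or feedback is used.

## 4. Optimal mean response time under exponential service times

Now let $G$ be exponential, so that $u=(2\lambda-1)_+$. The standard D/M/1 formula is $1+w(v)=1/y$, where $y\in(0,1)$ solves $1-y=e^{-y/v}$. Put $c=1/\lambda-1$, the spare capacity per job, and define
$$\underline\tau(\lambda)=e^{-c}+\frac u\lambda\,w(u),\qquad \bar\tau(\lambda)=e^{-c}\big(1+w(\lambda)\big).$$

### 4.1 Independent replicas

As in [1], our policy has one primary replica that is never discarded, and secondary replicas that use idle servers. The difference is that the timer of a secondary replica is very short and also ends its service.

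**Definition 7 (slotted replication).** Fix $g\in(1,1/\lambda)$ and divide time into slots of length $\zeta=g/N$. The servers own the slots in cyclic order. Each job takes the first free slot that begins at or after its arrival.

1. During the slot, every server other than the owner works on the job whenever its own primary queue is empty. These replicas are discarded when the slot ends.
2. When the slot ends, the owner appends the job to its FCFS primary queue. If the slot was unused, it appends a dummy job, whose exponential service time is drawn from the seed.

This policy is lossless and feedback-free.

**Theorem 8.** Let the replicas be independent and exponential with mean $1$, and let $0<\lambda<1$.

(i) For every $N$, every lossless feedback-free policy has $\tau\ge\underline\tau(\lambda)$.

(ii) Slotted replication with $g=1/\lambda-N^{-1/2}$ has $\tau\le\bar\tau(\lambda)+O(N^{-1/2})$ as $N\to\infty$ with $\lambda$ fixed.

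(iii) We have $\bar\tau(\lambda)\le2\underline\tau(\lambda)$, and $\bar\tau(\lambda)/\underline\tau(\lambda)\to1$ as $\lambda\to0$.

*Proof of (i).* Assume $\tau<\infty$, and take a sequence of horizons as in Lemma 5 with $v\ge u$. Let $Z_n$ be the smallest service time among the replicas of job $n$ completed by time $t$. Set $Z_n=0$ if there are none. Since $R_n\ge Z_n$,
$$\sum_{K_n\ge1}R_n\ \ge\ \sum_nZ_n+\sum_{K_n=1}R_n-\sum_{K_n=1}Z_n.\tag{3}$$
We estimate the three sums in turn.

Write $a_i=a_{n,i}(t)$. By (1) and independence,
$$\mathbb P(Z_n>z\mid\mathcal F_n)=\prod_ie^{-(z\wedge a_i)}-q_n\ \ge\ e^{-z}\exp\Big(-\sum_{i\ne i_n}z\wedge a_i\Big)-q_n .$$
Observe that $\int_0^\infty e^{-z}(z\wedge a_i)\,dz=1-e^{-a_i}=p_{n,i}$. By Jensen's inequality for the probability measure $e^{-z}dz$, the first term on the right has integral at least $e^{-r_n}$. Integrating only over $[0,M]$ gives
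$$\mathbb E[Z_n\mid\mathcal F_n]\ge e^{-r_n}-e^{-M}-Mq_n .$$
By Lemma 3, the average of $r_n$ over jobs is at most $c+o(1)$, and that of $q_n$ is $o(1)$. Apply Jensen's inequality to the average over jobs, and then let $M\to\infty$. We obtain $\mathbb E\sum_nZ_n\ge\lambda Nte^{-c}-o(t)$.

By Lemma 5, the second sum in (3) has mean at least $v(1+w(v))Nt-o(t)$.

For the third sum, let $E_{n,i}$ be the event that no server other than $i$ completes job $n$ by time $t$. Given $\mathcal F_n$, it is independent of $X_{n,i}$. Hence
$$\mathbb E[Z_n\mathbf 1_{\{K_n=1\}}\mid\mathcal F_n]\le\sum_i\mathbb E[X_{n,i}\mathbf 1_{E_{n,i}}\mid\mathcal F_n]=\mathbb P(K_n=1\mid\mathcal F_n)+Nq_n .$$
So the third sum has mean at most $vNt+o(t)$.

Together these estimates give $\lambda\tau\ge\lambda e^{-c}+vw(v)\ge\lambda e^{-c}+uw(u)$.

*Proof of (ii).* Take $N$ large enough that $g>1$ and $\zeta\le2$. Condition on the arrival instants. The primary queues are then independent D/M/1 queues with interarrival time $g$, unaffected by secondary replicas. Each starts empty, so it is dominated by its stationary version with the same arrival phase.

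Fix a job, and let $I_i\in[0,\zeta]$ be the time in its slot during which the primary queue of server $i$ is empty. A stationary queue has mean idle time $g-1$ per period. In a given slot the $N$ servers occupy $N$ phase intervals that tile the period. Hence the sum of $\mathbb EI_i$ over the non-owners is at least $g-1-\zeta$.

The secondary service times are independent of the primary queues, and $e^{-I_i}\le1-(1-\zeta/2)I_i$. So the probability that no secondary replica completes is
$$\prod_{i\ \text{not the owner}}\mathbb Ee^{-I_i}\le\exp\big(-(1-\zeta/2)(g-1-\zeta)\big).$$
This event is independent of the sojourn time in the owner's primary queue, which has mean at most $1+w(1/g)$.

It remains to bound the time from arrival to the end of the slot. Consider an FCFS queue with the same arrivals and constant service time $\zeta$. By induction over jobs, each job's slot begins at most $\zeta$ after its start of service in that queue. That M/D/1 queue has mean waiting time at most $\zeta\lambda g/(2(1-\lambda g))$. Therefore
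$$\tau\le\frac{2\zeta}{1-\lambda g}+\big(1+w(1/g)\big)\,e^{-(1-\zeta/2)(g-1-\zeta)} .$$
Since $w$ is smooth on $(0,1)$, the stated choice of $g$ proves (ii).

*Proof of (iii).* See Appendix B. ∎

| $\lambda$ | 0.2 | 0.4 | 0.6 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| Lower bound $\underline\tau$ | 0.0183 | 0.223 | 0.516 | 1.14 | 2.40 |
| Upper bound $\bar\tau$ | 0.0184 | 0.250 | 0.760 | 2.10 | 4.63 |
| Random routing | 1.25 | 1.67 | 2.50 | 5.00 | 10.0 |

*Table 1. The bounds of Theorem 8.*

*Remark 2.* The policy needs neither dispatcher memory nor $N$ replicas per job. If $d$ divides $N$, split the servers into groups of $d$, and send each job to all members of a uniformly chosen group. The members can compute the slots of their group from the arrivals that they see. The error in (ii) is then $O(d^{-1/2})$, uniformly in $N$.

*Remark 3.* Under a stable policy $\pi(d,\infty,T_2)$ of [1], replicas are admitted independently of their own service times and then run to completion. On average, at most $1/\lambda$ replicas per job are admitted. The minimum of $k$ unit exponentials has mean $1/k$, so Jensen's inequality gives $\tau\ge\lambda$ for every $d$ and $T_2$. Timers that also end service reduce this to about $e^{1-1/\lambda}$ in light traffic.

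### 4.2 Identical replicas

Round robin has mean response time tending to $1+w(\lambda)$ as $N\to\infty$. With identical replicas, this is within a constant factor of the optimum.

**Corollary 9.** For identical exponential replicas, every $N$ and every $\lambda\in(0,1)$, each lossless feedback-free policy has $\tau\ge(1+w(\lambda))/3$.

*Proof.* We have $R_n\ge X_n$. By Cauchy–Schwarz, the lost jobs arriving by time $t$ have expected total size $o(t)$. Hence $\tau\ge1$.

We use the bounds (5) of Appendix B. If $c\ge1/4$, then $1+w(\lambda)\le3$, and we are done. If $c<1/4$, then $1+w(\lambda)\le3/(4c)$. In this case $u/\lambda=1-c$ and $1/u-1=2c/(1-c)$, so Theorem 6 gives
$$\tau\ge(1-c)\Big(\frac{1-c}{4c}+\frac23\Big)=\frac{(1-c)(1+5c/3)}{4c}\ge\frac1{4c}.\qquad∎$$

## 5. Comparison with feedback based policies

JSQ, JSW, JIQ, their power of $d$ variants, and cancel-on-start all serve one replica per job, chosen independently of its service time. They therefore have $\tau\ge1$. For exponential service times, JSW is equivalent to the M/M/$N$ queue and approaches this value as $N\to\infty$.

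**Corollary 10.** Let the replicas be independent and exponential. Fix $\lambda$, and let $N$ be sufficiently large. If $\lambda\le0.65$, slotted replication has a smaller mean response time than all the policies just listed. If $\lambda\ge0.78$, JSW has a smaller mean response time than every lossless feedback-free policy.

*Proof.* Both bounds of Theorem 8 increase with $\lambda$. The root $y$ in the D/M/1 formula exceeds $0.6$ at $v=0.65$ and is below $0.73$ at $v=0.56$. Hence $\bar\tau(0.65)<0.98$ and $\underline\tau(0.78)>1.01$. ∎

### 5.1 The value of sparse feedback

The barrier of Theorem 6 can be passed by losing jobs or by sending messages. The next result determines how much each of these helps. It also shows that combining them with each other, or with replication, gains only a constant factor.

**Theorem 11.** Let the replicas be independent and exponential with mean $1$. Let $\ell,\delta\ge0$, and suppose that
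$$\Delta=1-\lambda+\ell+\sqrt\delta\le1/320 .$$

(i) For every $N$, every policy with $P_L\le\ell$ and message rate at most $\delta$ has $\tau\ge1/(25600\,\Delta)$.

(ii) If $N\ge1/(1-\lambda)$, some such policy has $\tau\le13/\Delta$.

*Proof.* See Appendix C. ∎

*Remark 4.* The constants are not optimized. For large $k$, a lossless policy that keeps $\tau\le k$ as $\lambda\to1$ needs $\Omega(1/k^2)$ messages per job. Thus the quadratic message rate of [7] is optimal in order for mean response time. This remains true with replication, and with messages of unlimited length that every server hears.

### 5.2 Vanishing waiting under general service time distributions

With identical replicas, the waiting time of job $n$ is $R_n-X_n$. Feedback can make it vanish as $N\to\infty$. One might hope for the same without feedback at low loads, since there is then enough capacity for servers to monitor each other by serving common jobs. The next theorem shows that such monitoring does not enlarge the range of loads at which waiting vanishes.

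Let $x_{\max}\in(1,\infty]$ be the supremum of the support of $G$. Condition (2) is not needed.

**Theorem 12.** Let the replicas be identical, with any continuous distribution $G$ of mean $1$.

(i) If $\lambda x_{\max}\le1$, round robin has mean waiting time $O(N^{-1/2})$.

(ii) If $\lambda x_{\max}>1$, there is $\varepsilon=\varepsilon(\lambda,G)>0$ such that, for every $N$, every policy with message rate at most $\varepsilon$ satisfies
$$\liminf_{t\to\infty}\frac{\mathbb E\,\#\{n:S_n\le t,\ R_n\ge X_n+\varepsilon\}}{\lambda Nt}\ge\varepsilon .$$

*Proof.* See Appendix D. ∎

In particular, if $G$ has unbounded support, no feedback-free policy achieves vanishing waiting at any positive load.

## 6. Discussion & Future work

For independent exponential replicas, spare capacity substitutes well for feedback. A spare capacity of $c$ per job multiplies the delay of round robin by $e^{-c}$, and no lossless feedback-free policy improves on this by more than a factor of two.

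That gain depends on the model. Slotted replication uses synchronized clocks, free preemption, and the chance that an independent replica completes in a very short time. The lower bounds of Theorems 6 and 12 also hold for identical replicas and for shifted exponential service times.

Three questions remain open.

1. For independent exponential replicas, Theorem 8 places the heavy traffic constant between $1/4$ and $1/2$, but does not determine it.
2. For identical replicas, the constant $\varepsilon$ in Theorem 12 is very small. We do not know the order of the least waiting time as $\lambda\to0$.
3. The proof of Theorem 11 uses independence across servers. We do not know whether the same tradeoff holds for identical replicas.

## References

[1] R. Jinan, A. Badita, T. Bodas, P. Parag, Load balancing policies without feedback using timed replicas, arXiv:2010.13575.

[2] W. Winston, Optimality of the shortest line discipline, J. Appl. Probab. 14 (1977).

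[3] N. D. Vvedenskaya, R. L. Dobrushin, F. I. Karpelevich, Queueing system with selection of the shortest of two queues: an asymptotic approach, Probl. Inf. Transm. 32 (1996).

[4] M. Mitzenmacher, The power of two choices in randomized load balancing, IEEE Trans. Parallel Distrib. Syst. 12 (2001).

[5] Y. Lu, Q. Xie, G. Kliot, A. Geller, J. R. Larus, A. Greenberg, Join-Idle-Queue: a novel load balancing algorithm for dynamically scalable web services, Perform. Eval. 68 (2011).

[6] M. van der Boor, S. Borst, J. van Leeuwaarden, Hyper-scalable JSQ with sparse feedback, arXiv:1903.02337.

[7] G. Mendelson, X. Kuang, Load balancing using sparse communication, arXiv:2206.02410.

[8] D. Gamarnik, J. N. Tsitsiklis, M. Zubeldia, A lower bound on the queueing delay in resource constrained load balancing, arXiv:1807.02882.

[9] A. Ephremides, P. Varaiya, J. Walrand, A simple dynamic routing problem, IEEE Trans. Automat. Control 25 (1980).

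[10] B. Hajek, The proof of a folk theorem on queuing delay with applications to routing in networks, J. ACM 30 (1983).

[11] J. Anselmi, B. Gaujal, T. Nesti, Control of parallel non-observable queues: asymptotic equivalence and optimality of periodic policies, Stoch. Syst. 5 (2015).

[12] K. Gardner, M. Harchol-Balter, A. Scheller-Wolf, M. Velednitsky, S. Zbarsky, Redundancy-d: the power of d choices for redundancy, Oper. Res. 65 (2017).

[13] Y. Sun, C. E. Koksal, N. B. Shroff, On delay-optimal scheduling in queueing systems with replications, arXiv:1603.07322.

[14] M. Zubeldia, Delay-optimal policies in partial fork-join systems with redundancy and random slowdowns, arXiv:1910.09602.

[15] J. Anselmi, N. Walton, Stability and optimization of speculative queueing networks, arXiv:2104.10426.

[16] A. Vulimiri, P. B. Godfrey, R. Mittal, J. Sherry, S. Ratnasamy, S. Shenker, Low latency via redundancy, arXiv:1306.3707.

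[17] J. F. C. Kingman, Some inequalities for the queue GI/G/1, Biometrika 49 (1962).

[18] K. T. Marshall, Some inequalities in queuing, Oper. Res. 16 (1968).

[19] E. Kushilevitz, N. Nisan, Communication Complexity, Cambridge University Press, 1997.

[20] P. Brémaud, Point Processes and Queues: Martingale Dynamics, Springer, 1981.

[21] A. D. Barbour, L. Holst, S. Janson, Poisson Approximation, Oxford University Press, 1992.

## Appendix A. Proof of Lemma 5

We may assume $v>0$. Step 3 uses the classical convexity argument for the optimality of regular arrivals; compare [10].

**Step 1: From response times to remaining work.** For $n\in U_i$ and $s\ge S_n$, let $V_n(s)=(Y_n-A_{n,i}(s))_+$. Since $Y_n\le X_{n,i}$, identity (1) gives $V_n(s)=(Y_n-a_{n,i}(s))_+$. If $s\le t$ and $V_n(s)>0$, then job $n$ is unfinished at time $s$.

By Lemma 4(a) and the definition of $m$, for $S_n\le s\le t$,
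$$\mathbb E[V_n(s)\mathbf 1_{\{n\in U_i\}}\mid\mathcal F_n]\le m\,\mathbb P(n\in U_i,\ R_n>s-S_n\mid\mathcal F_n).$$
A job lies in none of the sets $U_i$ if $K_n\ge2$, in at most one if $K_n=1$, and in at most $N$ if $K_n=0$. Integrating over $s\in[S_n,S_n+M]$ and summing therefore gives
$$\mathbb E\sum_i\sum_{n\in U_i}\int_{S_n}^{S_n+M}V_n(s)\,ds\ \le\ m\,\mathbb E\sum_{K_n=1}R_n+mNM\,\mathbb E\sum_nq_n .\tag{4}$$
The last term is $o(t)$ by Lemma 3.

**Step 2: Blocks of consecutive jobs.** Fix $k\ge2$. A *block* is a set of $k$ consecutive members of one set $U_i$, in order of arrival. Label its jobs $1,\dots,k$, and let $\mathbf g\in\mathbb R_+^{k-1}$ be their interarrival times. Feed only these jobs, with sizes $Y_j$, into an empty FCFS queue. Let $W_j(\mathbf g)$ be their waiting times and $V^*(s)$ the workload. Then
$$\int V^*(s)\,ds=\sum_{j=1}^k\big(Y_jW_j(\mathbf g)+Y_j^2/2\big).$$

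Suppose that $\sum_jY_j\le M$, and let $s$ lie in a busy period of this queue that began at time $r$. Then $s-r\le M$. Server $i$ does at most $s-r$ work in $[r,s]$, so
$$V^*(s)=\sum_{j:S_j\in[r,s]}Y_j-(s-r)\le\sum_{j:S_j\in[s-M,s]}V_j(s).$$
Integrate over $s$ and apply Lemma 4(b). Given $\omega$ and $U_i$, the sum over the block of the integrals in (4) has mean at least
$$\Psi(\mathbf g)=\mathbb E\Big[\mathbf 1_{\{\sum_jY_j\le M\}}\sum_{j=1}^k\big(Y_jW_j(\mathbf g)+Y_j^2/2\big)\Big],$$
where the $Y_j$ are i.i.d. with distribution $G$. Each $W_j$ is a maximum of nonincreasing affine functions of $\mathbf g$. Hence $\Psi$ is continuous, convex and nonincreasing.

**Step 3: Averaging.** Let $\nu_t=\sum_i\mathbb E(|U_i|-k+1)_+$ be the expected number of blocks. A job arriving by $t-M$ with $K_n=1$ lies in exactly one $U_i$. By the count in Step 1 and Lemma 3, $\nu_t=vNt+o(t)$.

Each job of $U_i$ lies in at most $k$ blocks of $U_i$. Each coordinate of $\mathbf g$, summed over the blocks of one server, is at most $t$. Apply Jensen's inequality to the expected counting measure of the vectors $\mathbf g$. It shows that the left side of (4) is at least
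$$\frac{\nu_t}k\,\Psi\Big(\frac{Nt}{\nu_t},\dots,\frac{Nt}{\nu_t}\Big).$$
Thus the limit inferior in the lemma is at least $\frac v{mk}\Psi(1/v,\dots,1/v)$.

Let $M\to\infty$. Since $Y_j$ is independent of $W_j$, this bound tends to
$$\frac vm\Big(\frac1k\sum_{j\le k}\mathbb EW_j+\frac{\mathbb EX^2}2\Big).$$
Finally let $k\to\infty$, and use $\mathbb EW_j\uparrow w(v)$. ∎

## Appendix B. Proof of Theorem 8(iii)

For $v\in(0,1)$ write $c_v=1/v-1$. We first show that
$$\frac1{2c_v}-\frac13\le w(v)\le\frac1{2c_v},\qquad\text{and}\qquad w(v)\le\frac1{2c_v}-\frac14\quad\text{if }w(v)\ge1.\tag{5}$$
With $y=1/(1+w(v))$, the D/M/1 equation reads $c_v=\sum_{k\ge1}y^k/(k+1)$. Since $\frac12(\frac23)^{k-1}\le\frac1{k+1}\le\frac12$,
$$\frac{y/2}{1-2y/3}\le c_v\le\frac{y/2}{1-y}.$$
This is the first pair of bounds. If $y\le1/2$, then
$$\Big(1-\frac{3y}4\Big)c_v-\frac y2=\sum_{k\ge2}\frac{k-3}{4k(k+1)}\,y^k\le-\frac{y^2}{24}+\frac{y^4}{24(1-y)}\le0,$$
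which is the last bound.

By definition, $\bar\tau/\underline\tau\le1+w(\lambda)$. This ratio is at least one by parts (i) and (ii), so it tends to one as $\lambda\to0$. The same inequality gives the factor two when $w(\lambda)\le1$.

Suppose that $w(\lambda)>1$. Then $c<2\ln2-1<2/5$. Also $u/\lambda=1-c$ and $c_u=2c/(1-c)$. By (5),
$$2c\,(2\underline\tau-\bar\tau)\ge1-\frac{10}3c+\frac73c^2-e^{-c}\Big(1-\frac52c\Big).$$
Since $e^{-c}\le1-c+c^2/2$, the right side is at least $c\,(\frac16-\frac23c+\frac54c^2)$. This is positive, because the quadratic has negative discriminant. ∎

## Appendix C. Proof of Theorem 11

### C.1 The lower bound

**Lemma 13.** Let $C_1,\dots,C_N$ be independent Bernoulli variables with means $p_i$, of which $p_1$ is the largest. Let $K=\sum_iC_i$. Then
$$\mathbb E|C_1-1|+\sum_{i\ge2}\mathbb EC_i\le5\,\mathbb E|K-1| .$$

*Proof.* The left side equals $\mathbb EK-1+2(1-p_1)$. So it suffices to show that $1-p_1\le2\,\mathbb P(K\ne1)$.

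Given $C_2,\dots,C_N$, at most one value of $C_1$ makes $K=1$. If $p_1\ge1/2$, this gives $\mathbb P(K\ne1)\ge1-p_1$. If $p_1<1/2$, then
$$\mathbb P(K=1)\le\mathbb P(K\text{ is odd})=\tfrac12\Big(1-\prod_i(1-2p_i)\Big)\le\tfrac12 .\qquad∎$$

Put $T=(160\Delta)^{-2}\ge4$ and fix a window $(s,s+T]$. We use the following notation.

- $J$ is the set of jobs arriving in the window.
- $C_{n,i}$ indicates that server $i$ completes job $n\in J$ by time $s+T$, and $K_n=\sum_iC_{n,i}$.
- $Z(s)=\#\{n\in J:K_n=0\}$.
- $b$ is the board at time $s+T$.

We show that good performance makes the number of completions at each server predictable from $b$. A silent server cannot be that predictable.

**Step 1: The servers are independent given $(\omega,b)$.** This is the rectangle property of communication protocols [19]. Given $\omega$, the columns $(X_{n,i})_n$, $1\le i\le N$, are independent.

Suppose that they are independent given $\omega$ and the first $j$ messages. Each server's next proposal is then a function of its own column. Conditioning on the next message fixes the sender's proposal. It also requires each other server's proposal to come later in the order of time and index. Each condition concerns a single column, so independence is preserved. The same is true when we condition on there being no further message by time $s+T$.

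Hence, given $(\omega,b)$, the variables $C_{n,1},\dots,C_{n,N}$ are independent.

**Step 2: A prediction.** Assign each $n\in J$ to the first server that maximizes $\mathbb E[C_{n,i}\mid\omega,b]$. Let $\mu_i=\mu_i(\omega,b)$ be the number of jobs assigned to server $i$. By Lemma 13,
$$\sum_i\mathbb E\Big|\sum_{n\in J}C_{n,i}-\mu_i\Big|\le5\,\mathbb E\sum_{n\in J}|K_n-1|=5\Big(\mathbb E\sum_{n\in J}K_n-\lambda NT+2\mathbb EZ(s)\Big).$$

Consider the filtration that reveals $\omega$ and all columns other than $i$ at time $0$, and reveals the completions at server $i$ as they occur. By (P1) and (P2), the board and the attained services are adapted to it. By memorylessness, the completion process of server $i$ has compensator $\sum_nA_{n,i}$.

Add fictitious completions from an independent unit Poisson process, run on the unused capacity $t-\sum_nA_{n,i}(t)$, and include them in the filtration. The resulting simple point process has compensator $t$. By Watanabe's theorem [20], it is a unit Poisson process with respect to this filtration. Let $\Pi_i$ be its number of points in the window.

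We have $\Pi_i\ge\sum_{n\in J}C_{n,i}$, and these differences have total mean $NT-\mathbb E\sum_{n\in J}K_n$. Therefore
$$\sum_i\mathbb E|\Pi_i-\mu_i|\le5\big((1-\lambda)NT+2\mathbb EZ(s)\big).\tag{6}$$

**Step 3: A silent server is unpredictable.** Let $b^i$ be the board obtained at time $s+T$ if the proposals of server $i$ are ignored after time $s$. If this produces infinitely many messages, take $b^i$ to be empty.

The board $b^i$ is determined by $\omega$, the other columns, and the board at time $s$. So it is known at time $s$ in the filtration of Step 2, and $\Pi_i$ is independent of $\mu_i(\omega,b^i)$. If server $i$ posts nothing in the window, then $b^i=b$.

A Poisson variable of mean $T$ takes each value with probability at most $(2eT)^{-1/2}$ [21]. An interval of length $\sqrt T/2$ contains at most $\sqrt T/2+1\le\sqrt T$ integers. It therefore has probability at most $(2e)^{-1/2}<0.43$. It follows that
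$$\mathbb P\big(|\Pi_i-\mu_i|\ge\sqrt T/4\big)\ge0.57-\mathbb P(\text{server }i\text{ posts in the window}).$$
Combining this with (6),
$$\frac{\sqrt T}4\big(0.57N-\mathbb E\,\mathrm{Msg}(s,s+T]\big)\le5\big((1-\lambda)NT+2\mathbb EZ(s)\big).$$

**Step 4: Averaging over windows.** Average over $s\in[0,t]$ and let $t\to\infty$. The average expected number of messages in a window is asymptotically at most $\delta NT\le N/160^2<0.07N$.

Job $n$ is counted in $Z(s)$ for a set of $s$ of length at most $R_n\wedge T$. So the average of $\mathbb EZ(s)$ is asymptotically at most $N(\ell T+\tau)$. Hence
$$\frac{\sqrt T}8\le10\Delta T+10\tau=\frac{\sqrt T}{16}+10\tau .$$
This gives $\tau\ge\sqrt T/160=1/(25600\Delta)$. ∎

### C.2 The upper bound

One of the three terms $1-\lambda$, $\ell$ and $\sqrt\delta$ is at least $\Delta/3$.

If it is $1-\lambda$, use random routing, which has $\tau=1/(1-\lambda)\le3/\Delta$.

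If it is $\ell$, use random routing with room for $k=\lfloor1/\ell\rfloor$ jobs per server. The M/M/1/$k$ formulas give $P_L\le1/(k+1)\le\ell$ and $\tau\le k\le3/\Delta$.

If it is $\sqrt\delta$, use the error-triggered messages of [7], with $k=\lceil(\lambda\delta)^{-1/2}\rceil$. Jobs wait in a virtual FCFS queue, which every server can compute from $\omega$ and the board. A server draws *items* from this queue and serves them in order. It draws an exponential dummy item whenever the virtual queue is empty.

Let $D_i(t)$ be the number of items completed by server $i$. Its public estimate is $\hat D_i(t)=D_i(r)+t-r$, where $r$ is the time of its last message, or $0$ if there is none. The server posts $D_i$ whenever $|D_i-\hat D_i|\ge k$. By time $t$ it has drawn
$$L_i(t)=k+1+\sup_{r\le t}\lfloor\hat D_i(r)\rfloor$$
items. Then $1\le L_i-D_i\le2k+1$. Every server is always busy, so the $D_i$ are independent unit Poisson processes, independent of the arrivals.

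The times between the messages of a server are i.i.d. Optional stopping of $(D_i(t)-t)^2-t$ shows that their mean is at least $k^2$. The message rate is therefore at most $1/(\lambda k^2)\le\delta$.

Let $\Lambda$ count arrivals. The length of the virtual queue at time $t$ is
$$\sup_{r\le t}\Big(\Lambda(r,t]-\sum_iL_i(r,t]\Big)\le\sup_{r\le t}\Big(\Lambda(r,t]-\sum_iD_i(r,t]\Big)+2kN .$$
The last supremum is the length of an M/M/1 queue at load $\lambda$, started empty. Thus the number of unfinished jobs has mean at most $\lambda/(1-\lambda)+(4k+1)N$, and its second moment is bounded in $t$.

Since all queues are FCFS, the jobs present at time $t$ have bounded expected total remaining time. No job is lost, and Little's law gives
$$\tau\le\frac1{N(1-\lambda)}+\frac{4k+1}\lambda\le\frac{13}\Delta .\qquad∎$$

## Appendix D. Proof of Theorem 12

### D.1 Below the threshold

Under round robin, the interarrival time $E$ at a server has mean $1/\lambda$ and variance $1/(\lambda^2N)$. The stationary waiting time is the supremum of a random walk with increments $X-E$. Since $X\le1/\lambda$,
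$$X-E\le N^{-1/2}(X-1/\lambda)+(1/\lambda-E).$$
The right side has mean $-(1/\lambda-1)N^{-1/2}$ and variance $(\operatorname{Var}X+\lambda^{-2})/N$.

Kingman's inequality [17] bounds the mean supremum of a random walk with negative drift by the increment variance divided by twice the absolute drift. This gives $O(N^{-1/2})$. ∎

### D.2 Above the threshold

If all the jobs in a suitable window were long, they would outnumber the servers. That event has exponentially small probability in $N$. We show that, for many individual jobs, a bounded number of long jobs already forces a wait.

**Step 1: Reduction to bits.** Choose $x,\eta>0$ with $\lambda x>1$ and $x+\eta<x_{\max}$. Choose $\theta\in(0,x)$ and $\gamma>0$ with $\lambda x\bar G(\theta)=1+3\gamma$. Put
$$\beta=\frac{\bar G(x+\eta)}{\bar G(\theta)},\qquad k=\Big\lceil\frac{x+\eta}\theta\Big\rceil,\qquad\kappa=\big(\beta\wedge(1-\beta)\big)^k,\qquad D=\Big\lceil\frac{2^k}\gamma\Big\rceil .$$
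By Markov's inequality, $0<\bar G(x+\eta)\le1/x<\bar G(\theta)$. Hence $0<\beta<1$.

Fix $s\ge0$ and let $H=s+x+\eta$. Let $J$ be the set of jobs with $S_n\in(s,s+x]$ and $X_n>\theta$, so that $\mathbb E|J|=(1+3\gamma)N$.

Generate the service time of $n\in J$ as $X_n=X_n^{\xi_n}$ from three independent variables. Here $X_n^0$ has distribution $G$ conditioned on $(\theta,x+\eta]$, $X^1_n$ has distribution $G$ conditioned on $(x+\eta,\infty)$, and $\xi_n$ is Bernoulli with mean $\beta$. Condition on everything except the bits $\xi=(\xi_n)_{n\in J}$.

For a given board, bit vector and time $r\le H$, call
$$P=\{n\in J:A_{n,i}(r)\ge X_n^0\}$$
the *certificate* of server $i$. Each of its jobs has received more than $\theta$ service in $(s,H]$, so $|P|\le k$. By (P2), changing bits outside $P$ does not change the server's attained services up to time $r$. Nor does it change a proposal timed by $r$.

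**Step 2: Exposing a few bits fixes the board.** Start with an empty board and no exposed bits, and repeat the following round.

1. Among all servers, and all bit vectors $\xi'$ consistent with the exposed bits, select a proposal that is earliest in the order of time and index. Stop if its time exceeds $H$.
2. Expose the true bits on the certificate of that server under $\xi'$ at the proposed time.
3. If they agree with $\xi'$, append the proposal to the board and call the round *successful*.

In a successful round, the selected proposal is the server's true proposal. It is also the earliest true proposal, because $\xi$ was among the vectors considered. So the procedure builds the true board. An unsuccessful round exposes at least one new bit. The procedure therefore stops almost surely, and it then holds the whole true board up to time $H$.

A round with time at most $s$ has an empty certificate and exposes nothing. Every other round exposes at most $k$ bits, and succeeds with conditional probability at least $\kappa$. Each such success is a message in $(s,H]$. Hence the set $J'$ of jobs with unexposed bits satisfies
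$$\mathbb E|J'|\ge(1+3\gamma)N-\frac k\kappa\,\mathbb E\,\mathrm{Msg}(s,H].\tag{7}$$
Condition also on the outcome of the procedure. The bits of $J'$ remain i.i.d. Bernoulli with mean $\beta$, and the board up to time $H$ does not depend on them.

**Step 3: Many jobs are neglected with positive probability.** Say that a server *holds* a job if it gives the job more than $\eta/2$ service during $[H-\eta,H]$. A server holds at most one job.

Each possible outcome for a server is forced by fixing the at most $k$ bits of a certificate at time $H$. It therefore occurs on at least a fraction $2^{-k}$ of $\{0,1\}^{J'}$. So, as the bits vary, a server can hold at most $2^k$ different jobs.

Call a server a *candidate* for a job if it holds that job for some value of the bits. At most $2^kN/D\le\gamma N$ jobs have more than $D$ candidates. At most $N$ jobs are held when all bits of $J'$ equal one. Consider any job $n\in J'$ in neither group. There are at least $|J'|-(1+\gamma)N$ such jobs.

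Take the certificates of its candidates at time $H$ under the all-ones vector. With probability at least $\beta^{kD+1}$, the bit $\xi_n$ and all unexposed bits in these certificates equal one. On this event every candidate behaves as it does under the all-ones vector, so no server holds $n$.

On the same event $X_n>x+\eta$, so job $n$ is unfinished at time $H$. Each of its replicas has received at most $H-S_n-\eta/2$ service by then. Thus $R_n\ge X_n+\eta/2$. By (7),
$$\mathbb E\,\#\{n:S_n\in(s,s+x],\ R_n\ge X_n+\eta/2\}\ge\beta^{kD+1}\Big(2\gamma N-\frac k\kappa\,\mathbb E\,\mathrm{Msg}(s,H]\Big).$$

**Step 4: Averaging over windows.** Integrate over $s\in[0,t-x]$. Each job is counted for a set of $s$ of length at most $x$, and each message for a set of length at most $x+\eta$.

Suppose that the message rate is at most $\gamma\kappa/(k(x+\eta))$. Then the long-run fraction of jobs with $R_n\ge X_n+\eta/2$ is at least $\gamma\beta^{kD+1}/(\lambda x)$. The theorem follows with
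$$\varepsilon=\min\Big\{\frac\eta2,\ \frac{\gamma\kappa}{k(x+\eta)},\ \frac{\gamma\beta^{kD+1}}{\lambda x}\Big\},$$
which does not depend on $N$. ∎
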